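# Integer reverse selective obnoxious center location problems on minor-closed graph classes

Claude

*Autonomous unpublished manuscript*

**Abstract** In the integer reverse selective obnoxious center location problem, the edges of a graph are lengthened by whole units, within a budget and given bounds, to move a fixed facility as far as possible from selected customers. The original lengths are rational. Polynomial algorithms are known for trees and cycles. We determine the complexity of the arbitrary-cost problem on every minor-closed graph class. It is polynomial if the class omits some chain of triangles, and $\mathcal{NP}$-hard otherwise. If the class omits some planar graph, it is solvable in time polynomial in the input size and the common denominator of the lengths. On planar graphs it is strongly $\mathcal{NP}$-hard even with uniform costs and only two non-integer lengths, whereas one non-integer length leaves it polynomial on all graphs. The uniform-cost problem is polynomial on cactus graphs and $\mathcal{NP}$-hard on outerplanar graphs.

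**Keywords** Obnoxious center location · Reverse optimization · Graph minors · Proximity · Computational complexity

**Mathematics Subject Classification** 90B80 · 90C27 · 90C35 · 05C83

## 1 Introduction

An undesirable facility often cannot be moved once it is built. A reverse location problem then asks how a limited budget should be spent on the network to improve the facility's position. In the reverse selective obnoxious center location problem (RSOCP), the budget buys additional edge length, and the goal is to maximize the distance from the facility to the nearest customer.

Etemad and Alizadeh (2018) solved this problem on trees in $\mathcal O(|E|^2)$ time, and in linear time for uniform costs. They also treated cycles (Etemad and Alizadeh 2017). Their integer model has an unusual feature: the augmentations are integers, but the lengths need not be. On a tree, they handle the fractional parts in a final correction phase.

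On general graphs, the continuous model is the dual of a parametric minimum cost flow problem (Fulkerson and Harding 1977). Total unimodularity also solves the integer model when all lengths are integers. Any difficulty must therefore come from the fractional parts. We ask *on which networks the fractional parts are harmless, and how many of them it takes to make the problem hard*.

The closest earlier results concern length-bounded cuts, where edges are deleted to destroy all $s$–$t$ paths of integer length at most $L$. This is a special case of the integer model: after dividing the lengths by $L+1$, adding one unit to an edge has the effect of deleting it. With general costs and lengths, the cut problem is $\mathcal{NP}$-hard on series-parallel and outerplanar graphs (Ball et al. 1989; Baier et al. 2010). With unit data, it is $\mathcal{NP}$-hard on planar graphs (Fluschnik et al. 2018). For bounded treewidth, it is solvable in time polynomial in $L$ and the size of the graph (Dvořák and Knop 2018; Kolman 2018). These results do not locate the boundary of polynomial solvability, and the translation makes essentially every edge fractional.

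We show that a minor-closed class $\mathcal G$ falls into one of three cases.

- (a) If $\mathcal G$ omits some chain of triangles, the integer model is polynomial on $\mathcal G$. This covers trees, cycles, wheels and all classes of bounded feedback vertex number. It includes the sun graphs (cycles with pendant edges) that Etemad and Alizadeh (2018) proposed for study.
- (b) If $\mathcal G$ contains all chains of triangles but not all planar graphs, the model is $\mathcal{NP}$-hard. It is solvable in time polynomial in the input size and the common denominator of the lengths, however large the lengths, bounds and costs are.
- (c) If $\mathcal G$ contains all planar graphs, the model is strongly $\mathcal{NP}$-hard even if the costs are uniform, two lengths are half-integers and all others are integers. One non-integer length is not enough, unless $\mathcal P=\mathcal{NP}$.

Section 2 states the model and the tools we use. The algorithms are developed in Sect. 3. Section 4 gives the hardness proofs and completes the classification, and Sect. 5 discusses what remains open.

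## 2 Problem statement and preliminaries

Let $G=(V,E)$ be a connected simple undirected graph with $n$ vertices, a facility $s\in V$ and a nonempty customer set $S_c\subseteq V\setminus\{s\}$. Each edge $e$ has a rational length $\ell_e>0$, a rational cost $c_e>0$ and an integer bound $\bar p_e\ge0$. It is *rigid* if $\bar p_e=0$. All numbers are encoded in binary, and $q$ is the least common denominator of the lengths.

A vector $p\in\mathbb Z^E$ is *admissible* if $0\le p\le\bar p$. Given a budget $\mathcal B\ge 0$, the *integer RSOCP model* is to maximize

$$\rho(p)=\min\{d_{\ell+p}(s,z):z\in S_c\}$$

over all admissible $p$ with $\sum_e c_ep_e\le\mathcal B$. Here $d_{\ell+p}$ is the shortest-path distance. Costs are *uniform* if all $c_e=1$. Paths are always simple, and $x^+=\max\{x,0\}$.

The *target problem* for a number $R\le\rho(\bar p)$ asks for a cheapest admissible $p$ with $\rho(p)\ge R$. Every value of $\rho$ is a multiple of $1/q$. Binary search therefore reduces the model to polynomially many target problems.

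Fix $R$. A potential $\pi\in\mathbb R^V$ is *feasible* if

$$\pi_s=0,\qquad \pi_z\ge R\quad(z\in S_c),\qquad |\pi_u-\pi_v|\le\ell_e+\bar p_e\quad(e=uv\in E).\tag{1}$$

Put $p_e(\pi)=\lceil|\pi_u-\pi_v|-\ell_e\rceil^+$ and

$$C(\pi)=\sum_{e}c_e\,p_e(\pi),\qquad C_0(\pi)=\sum_{e=uv}c_e\,(|\pi_u-\pi_v|-\ell_e)^+ .$$

Let $F_v$ be the set of fractional parts of the original lengths of the $s$–$v$ paths.

**Lemma 1** *The target problem is equivalent to minimizing $C$ over the feasible potentials. There is a minimizer $\pi$ such that the fractional part of $\pi_v$ lies in $F_v$ for every $v$.*

*Proof* If $\pi$ is feasible, then $p(\pi)$ is admissible, and summing $|\pi_u-\pi_v|\le\ell_e+p_e(\pi)$ along paths gives $\rho(p(\pi))\ge R$. Conversely, let $p$ solve the target problem and put $\pi_v=d_{\ell+p}(s,v)$. Then $\pi$ is feasible and $p(\pi)\le p$. Since $p$ is integral, the fractional part of $\pi_v$ lies in $F_v$. $\square$

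Minimizing $C_0$ subject to (1) is a linear program. To write it down, use one variable $p_{uv}\in[0,\bar p_e]$ for each orientation of each edge, with the constraint $\pi_v-\pi_u-p_{uv}\le\ell_e$. The constraint matrix is totally unimodular. If $R$ and the lengths are nonnegative integers, there is thus an integral minimizer. It also minimizes $C$, because $C\ge C_0$ with equality at integral potentials.

Now suppose that exactly one length $\ell_e$ is not an integer. Replace $R$ by $\lceil R\rceil$ and $\ell_e$ by $\ell'_e=\lceil R\rceil-\lceil R-\ell_e\rceil\ge0$. For every integer $I$,

$$I\ge R\iff I\ge\lceil R\rceil,\qquad I+\ell_e\ge R\iff I+\ell'_e\ge\lceil R\rceil .$$

No path constraint changes, and we obtain the following.

**Proposition 1** *If at most one length is not an integer, the integer RSOCP model is solvable in polynomial time on every graph.*

**Definition 1** The *triangle chain* $\Delta_k$ consists of a path $v_0v_1\cdots v_k$ and, for each $i=1,\dots,k$, a further vertex adjacent to $v_{i-1}$ and $v_i$. An *item of size* $\sigma\in(0,1]$ is a triangle whose base has length 2 and bound 1, and whose other edges are rigid with lengths $1$ and $1+\sigma$. To *buy* the item is to augment its base. This raises the distance between the ends of the base from $2$ to $2+\sigma$.

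*Example* Let $k$ be even, and let $\Delta_k$ consist of items of size $1/2$ with uniform costs. Take $s=v_0$, $S_c=\{v_k\}$ and $\mathcal B=k/2$. Continuous augmentations gain a distance of $k/2$, while integer augmentations gain only $k/4$. The optimal values of the two models can thus be arbitrarily far apart.

We use three standard facts about treewidth.

- (T1) The graphs with no minor isomorphic to a fixed planar graph have bounded treewidth (Robertson and Seymour 1986).
- (T2) In a graph of treewidth at most $w$, any family of pairwise intersecting connected subgraphs is met by a set of at most $w+1$ vertices. This follows from the Helly property of subtrees of a tree.
- (T3) Fix $w$. Suppose each vertex of a graph of treewidth at most $w$ takes a value from a list of at most $D$ values. A sum of vertex terms and edge terms, possibly infinite, can then be minimized with $\mathcal O(nD^{w+1})$ operations (Bertelè and Brioschi 1972; Bodlaender 1996).

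## 3 Optimal algorithms for the integer RSOCP models

To apply (T3), we need a short list of candidate potentials at each vertex. We restrict the integer parts by a proximity argument and the fractional parts by counting paths.

### 3.1 The arbitrary cost model

Although $C$ is not convex, it has a minimizer near any minimizer of $C_0$. The proof adapts the gap argument used for proximity theorems in discrete convex analysis (Murota 2003). The use of lists of fractional parts goes back at least to Conforti et al. (2009).

**Lemma 2** *Let $\pi^0$ minimize $C_0$ subject to (1). For every feasible $\pi$ there is a feasible $\pi'$ with*

$$\pi'-\pi\in\mathbb Z^V,\qquad C(\pi')\le C(\pi),\qquad |\pi'_v-\pi^0_v|\le n-1\quad(v\in V).$$

*Proof* Finitely many feasible potentials have the first two properties. Choose $\pi'$ among them to minimize $\sum_v|\delta_v|$, where $\delta=\pi'-\pi^0$.

Suppose that some $\delta_v$ exceeds $n-1$. Since $\delta_s=0$, there are $\theta\ge0$ and a nonempty set $S\not\ni s$ such that $\delta>\theta+1$ on $S$ and $\delta\le\theta$ outside $S$. For an edge $e=uv$ with $u\in S$ and $v\notin S$, write $t=\pi'_u-\pi'_v$ and $t^0=\pi^0_u-\pi^0_v$. Then $t-1>t^0$.

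Let $\chi_S$ be the indicator vector of $S$. Both $\pi'-\chi_S$ and $\pi^0+\varepsilon\chi_S$, for $0<\varepsilon\le1$, are feasible. Indeed, each of their vertex values and edge differences lies between the corresponding quantities for $\pi^0$ and $\pi'$.

Put $g(x)=\lceil|x|-\ell_e\rceil^+$, and let $\beta_e$ be the right derivative of $(|x|-\ell_e)^+$ at $t^0$. We claim that

$$g(t)-g(t-1)\ge\beta_e.\tag{2}$$

There are three cases.

- If $t^0\ge\ell_e$, both sides equal 1.
- If $-\ell_e\le t^0<\ell_e$, then $\beta_e=0$, and $g$ is nondecreasing on $[-\ell_e,\infty)$.
- If $t^0<-\ell_e$, then $\beta_e=-1$, and $g(t-1)\le g(t)+1$ always holds.

Summing (2) over the edges leaving $S$ gives

$$C(\pi')-C(\pi'-\chi_S)\ge\sum_e c_e\beta_e\ge0,$$

because the middle term is the derivative of $C_0$ at its minimizer in a feasible direction. But $\pi'-\chi_S$ has a smaller value of $\sum_v|\delta_v|$, a contradiction.

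If some $\delta_v<-(n-1)$, choose $S$ in the same way for $-\delta$. Use $\pi'+\chi_S$ and $\pi^0-\varepsilon\chi_S$, and take the edge differences in the opposite direction. The same argument applies. $\square$

By Lemmas 1 and 2, the following method is correct on every graph.

**Algorithm 1** (solves the target problem, given finite sets $\widehat F_v\supseteq F_v$)

*Step 1* Find a minimizer $\pi^0$ of $C_0$ subject to (1) by linear programming.

*Step 2* For each $v$, list the numbers within $n-1$ of $\pi^0_v$ whose fractional parts lie in $\widehat F_v$.

*Step 3* Minimize $C$ over the potentials drawn from these lists, assigning infinite cost to violations of (1).

*Step 4* Return $p(\pi)$ for the minimizer $\pi$.

The list of $v$ has at most $(2n-1)|\widehat F_v|$ entries. For bounded treewidth, (T3) makes the running time polynomial in the input size and $\max_v|\widehat F_v|$.

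We may always take $\widehat F_v=\{0,1/q,\dots,(q-1)/q\}$. If $\nu$ lengths are not integers, we may instead take the fractional parts of their $2^\nu$ subset sums. Moreover, rounding all lengths up to multiples of $1/\lceil n/\varepsilon\rceil$ increases each $\rho(p)$ by an amount in $[0,\varepsilon)$. This proves the next result.

**Theorem 1** *On graphs of bounded treewidth, the integer RSOCP model is solvable in time polynomial in the input size and $\min\{q,2^\nu\}$. A solution that respects the budget and has additive error at most $\varepsilon$ can be found in time polynomial in the input size and $1/\varepsilon$.*

To remove the dependence on $q$, we bound the number of paths.

**Definition 2** Take disjoint cycles $Z_1,\dots,Z_k$, with two distinct vertices $a_i,b_i$ marked on each $Z_i$. For each $i<k$, either identify $b_i$ with $a_{i+1}$ or join them by a new path. Denote the resulting, possibly trivial, path by $Q_i$. The graph obtained is a *$k$-necklace*.

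Every $k$-necklace contracts to $\Delta_k$. The next two lemmas are in the spirit of the arguments of Huynh et al. (2022) for ladders.

**Lemma 3** *Let $k\ge1$. In a 2-connected graph containing no $(k+1)$-necklace, any two $k$-necklaces share a vertex.*

*Proof* A *tail at $x$* is a necklace together with a possibly trivial path from $x$ to its end $a_1$ or $b_k$, the path being otherwise disjoint from it. Consider the tails contained in a given $k$-necklace.

- A vertex of $Q_i$ has tails with $i$ and with $k-i$ cycles.
- A vertex of $Z_i-\{a_i,b_i\}$ has tails with $i$ and with $k-i+1$ cycles.
- Each of $a_1,b_k$ has a tail with $k$ cycles.

Thus every vertex has a tail with at least $k/2$ cycles. It has one with more, unless $k$ is even and the vertex lies on $Q_{k/2}$.

Suppose that $N$ and $N'$ are disjoint $k$-necklaces. By Menger's theorem, they are joined by two disjoint paths $P_1,P_2$ whose inner vertices avoid both. Each $P_j$, together with longest tails at its two ends, is a necklace. It has more than $k$ cycles unless $k$ is even and the ends lie on the middle paths $Q_{k/2}$ and $Q'_{k/2}$. Hence all four ends lie on these paths.

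Now $P_1$, $P_2$ and the two middle segments between their ends form a cycle $Z$. Let $x$ be the vertex of $Z\cap Q_{k/2}$ nearest to $b_{k/2}$ along $Q_{k/2}$. The tail at $x$ containing $Z_1,\dots,Z_{k/2}$ meets $Z$ only in $x$. Choose a tail in $N'$ in the same way. These two tails and $Z$ form a $(k+1)$-necklace, a contradiction. $\square$

**Lemma 4** *Fix $w$, and put $\gamma_0=0$ and $\gamma_k=k(2w+3)(\gamma_{k-1}+3)$. Suppose a graph has at most $n$ vertices, where $n\ge2$, treewidth at most $w$ and no $(k+1)$-necklace. Then any two vertices are joined by at most $n^{\gamma_k}$ paths.*

*Proof* For $k=0$ the graph is a forest. Let $k\ge1$, and consider a 2-connected block $K$. By Lemma 3 and (T2), there is a set $X$ of at most $w+1$ vertices such that $K-X$ contains no $k$-necklace.

A path in $K$ is a sequence of at most $2w+3$ pieces, each a vertex of $X$ or a path in $K-X$. By induction, there are at most $n^{\gamma_{k-1}+2}+1\le n^{\gamma_{k-1}+3}$ choices for each piece, counting the empty piece. So $K$ has at most $n^{(2w+3)(\gamma_{k-1}+3)}$ paths.

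All paths between two given vertices traverse the same blocks, with the same entry and exit vertices. Each 2-connected block among these has a cycle through its entry and exit. These cycles and the bridges between them form a necklace, so there are at most $k$ such blocks. Multiplying their path counts gives the bound. $\square$

Suppose now that $G$ has no $\Delta_k$ minor, with $k$ fixed. Since $\Delta_k$ is planar, (T1) bounds the treewidth of $G$. Also, $G$ contains no $k$-necklace, so by Lemma 4 only polynomially many paths start at $s$. Backtracking lists them in polynomial time, because every node of the search tree is itself such a path. We can therefore run Algorithm 1 with $\widehat F_v=F_v$.

**Theorem 2** *For each fixed $k$, the integer RSOCP model with arbitrary costs is solvable in polynomial time on graphs with no $\Delta_k$ minor.*

### 3.2 The uniform cost model

With uniform costs, it suffices to exclude $\Delta_k$ from each block separately. The whole graph may then have exponentially many paths.

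Fix $R$. By Lemmas 1 and 2, some optimal solution satisfies $|p_e-p_e(\pi^0)|\le2n$ for all $e$. We commit to the amounts $p_e^-=(p_e(\pi^0)-2n)^+$, add them to the lengths, and replace each bound by $\min\{\bar p_e-p_e^-,4n\}$. Every admissible vector of the reduced instance costs at most $J=4n|E|$.

Root the block structure at $s$. The *top* of a block is its vertex nearest to $s$. Let $G_v$ be the subgraph induced by $v$ and all vertices that $v$ separates from $s$, with $G_s=G$. For a block $K$ with top $r$, let $G_K$ be the union of $K$ and the graphs $G_v$ for $v\in K-r$.

Define $f_v(t)$ as the least cost of putting all customers of $G_v$ at distance at least $t$ from $v$. Define $f_K(t)$ likewise for the customers of $G_K-r$ and their distances from $r$. These functions are nondecreasing and take values in $\{0,\dots,J,\infty\}$. Each is determined by its $J+1$ thresholds $\sup\{t:f(t)\le j\}$. A threshold is infinite if there are no customers to consider. Otherwise it is attained and is a multiple of $1/q$.

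If $v$ is a customer and $t>0$, then $f_v(t)=\infty$. In all other cases, $f_v(t)$ is the sum of $f_K(t)$ over the blocks with top $v$. Furthermore,

$$f_K(t)=\min_\pi\Big\{\sum_{e\in E(K)}p_e(\pi)+\sum_{v\in K-r}f_v(t-\pi_v)\Big\},\tag{3}$$

where $\pi$ ranges over the potentials on $K$ that satisfy $\pi_r=0$ and the edge constraints of (1).

To verify (3), note that the vector $p(\pi)$ puts each $v$ at distance at least $\pi_v$ from $r$. Conversely, any solution yields a potential of no greater cost by taking distances from $r$. This also shows that we may restrict $\pi_v$ to the values $\ell(P)+j$, where $P$ is an $r$–$v$ path in $K$ and $j\in\{0,\dots,J\}$.

**Algorithm 2** (solves the uniform-cost target problem)

*Step 1* Compute $\pi^0$ and reduce the bounds as above.

*Step 2* Process the blocks from the leaves towards $s$. Find the thresholds of each $f_K$ by binary search, evaluating (3) by (T3).

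*Step 3* Evaluate $f_s(R)$, recover the minimizing potentials from the root downwards, and add $p^-$ to the resulting augmentation.

If no block has a $\Delta_k$ minor, then the blocks have bounded treewidth, and the lists for (3) have polynomial size by Lemma 4. Polynomially many evaluations are needed.

**Theorem 3** *For each fixed $k$, the uniform-cost integer RSOCP model is solvable in polynomial time on graphs none of whose blocks has a $\Delta_k$ minor. In particular, it is polynomial on cactus graphs.*

## 4 Hardness of the integer RSOCP models

We reduce from two $\mathcal{NP}$-complete problems (Garey and Johnson 1979). *Partition* asks whether positive integers $\alpha_1,\dots,\alpha_k$ with sum $A$ have a subset with sum $A/2$. *Planar Vertex Cover* asks whether a planar graph, which may be assumed connected, has a vertex cover of size at most $\kappa$.

### 4.1 The arbitrary cost model

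Here the usual knapsack construction for most vital edges suffices (Ball et al. 1989; Baier et al. 2010). Make the $i$th triangle of $\Delta_k$ an item of size $\alpha_i/A$ and cost $\alpha_i$. Put $s=v_0$, $S_c=\{v_k\}$ and $\mathcal B=A/2$.

Buying the items in a set $I$ costs $\alpha(I)=\sum_{i\in I}\alpha_i$ and gives $\rho=2k+\alpha(I)/A$. The value $2k+1/2$ is therefore attainable exactly when the Partition instance has a solution.

**Proposition 2** *The integer RSOCP model with arbitrary costs is $\mathcal{NP}$-hard on triangle chains.*

### 4.2 The uniform cost model

A single chain is easy for uniform costs, by Theorem 3. Two coupled chains are not.

Given a Partition instance, put

$$\omega_i=3^iA,\qquad \Omega_i=\omega_1+\dots+\omega_i,\qquad \Lambda=\omega_k+A,\qquad R=4k+2,\qquad \mathcal B=2k.$$

Take two chains of $2k$ items, an upper and a lower one, that share only their first vertex $s$. Divide each into $k$ stages. A stage consists of an *early* item followed by a *late* item, and the sizes in stage $i$ are as follows.

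| | Early item | Late item |
|---|---|---|
| Upper chain | $(\omega_i+\alpha_i)/\Lambda$ | $\omega_i/\Lambda$ |
| Lower chain | $\omega_i/\Lambda$ | $(\omega_i+\alpha_i)/\Lambda$ |

Join the two middle vertices of each stage by a rigid *rung* of length $A/\Lambda$. Put $D_i=\Omega_i$ for $i<k$, and $D_k=\Omega_k+A/2$. At the end of stage $i$ on each chain, attach a customer by a rigid edge of length $R-4i-D_i/\Lambda>0$. The graph is outerplanar.

The *surplus* of a path from $s$ to an end of stage $i$ is $\Lambda(\text{length}-4i)$. Thus $\rho(p)\ge R$ holds exactly when, for every $i$, all such paths have surplus at least $D_i$.

Suppose that $\alpha(I)=A/2$. Buy both early items in the stages of $I$, and both late items in the other stages. A path to an end of stage $i$ crosses an early and a late item of every stage up to $i$, so its surplus is at least $\Omega_i$. For $i=k$, it gains a further $A$ if it uses a rung. Otherwise it stays on one chain and gains a further $A/2$. Hence $\rho(p)\ge R$.

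Conversely, suppose that $\rho(p)\ge R$ within the budget. If a chain has no bought item in stage $i$, the shortest path along that chain has surplus at most $2\Omega_{i-1}+A<\Omega_i$. The budget therefore forces exactly one bought item per chain and stage.

If the two chains make different choices in stage $i$, a path can change chains at that rung and avoid both bought items. Its surplus is at most $\Omega_{i-1}+2A<\Omega_i$. So the choices agree. If $I$ is the set of stages where the early items are bought, the two chains have total surpluses $\Omega_k+\alpha(I)$ and $\Omega_k+A-\alpha(I)$. Both are at least $D_k$, which gives $\alpha(I)=A/2$.

**Theorem 4** *The uniform-cost integer RSOCP model is $\mathcal{NP}$-hard on outerplanar graphs, even if all bounds are 0 or 1.*

The two reductions above use large denominators, as Theorem 1 leads one to expect. We now show that two half-integer lengths suffice on planar graphs.

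It is convenient to work first with a *directed instance*. This is an acyclic digraph in which every vertex is reachable from $s$ and all customers are sinks. Each arc has an *offset* $o_e\in[-1,1]$. An arc is either rigid, or *flexible* with bound 1, an integer offset and a positive integer cost. An admissible vector $p$ is *valid* if $o(P)+p(P)\ge0$ for every directed path $P$ from $s$ to a customer.

**Lemma 5** *A directed instance can be transformed, in time polynomial in its size and total arc cost, into a uniform-cost instance with a target $R$ such that the least cost of reaching $R$ equals the least cost of a valid vector. The transformation preserves planarity, and the new lengths are polynomially bounded in the size of the new graph. The non-integer lengths correspond one-to-one to the non-integer offsets and have the same fractional parts.*

*Proof* Replace each flexible arc of cost $c$ by $c$ parallel paths of two arcs. In each path, the first arc is flexible with the old offset, and the second is rigid with offset 0. Give all arcs cost 1. Only the smallest augmentation among the $c$ copies matters, so the optimum is unchanged.

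Let $n$ be the new number of vertices. Give the non-customers heights $h=0,1,2,\dots$ in topological order, and give every customer height $n$. Turn each arc $e=(u,v)$ into an undirected edge of length $n(h_v-h_u)+o_e>0$, and put $R=n^2$.

A directed path $P$ from $s$ to a customer now has augmented length $R+o(P)+p(P)$. A path that traverses some arc backwards has total height variation at least $n+2$. Its length is at least $n(n+2)-(n-1)>R$. Hence $\rho(p)\ge R$ exactly when $p$ is valid. $\square$

Let $H$ be a connected plane graph with $m\ge1$ edges, and let $\kappa\le|V(H)|$. We build a directed instance in which the two fractional arcs are the ends of one long path that passes every edge of $H$.

**Procedure PC** (constructs the planar directed instance)

1. Choose a spanning tree of $H$. Beside each of its edges, draw a copy subdivided by a new vertex. Attach a new leaf $s$ to one vertex of $H$. The copies and this last edge form a tree $T_0$, which we orient away from $s$.

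2. Starting at $s$, draw a curve once around $T_0$, close to it, stopping just before it closes up. It crosses each edge of $H$ exactly twice, once near each end. Make the curve a directed path, the *spine*,
$$s,\ r_0,\ x_1,\ r_1,\ \dots,\ x_{2m},\ r_{2m},\ z^*,$$
where the $x_i$ are the crossing points and $z^*$ is a customer. Let $T$ be the union of $T_0$ and the spine.

3. Call $r_1,\dots,r_{2m}$ and the subdivision vertices of $T_0$ *control vertices*. The arcs $(s,r_0)$ and $(r_{2m},z^*)$ are rigid, with offsets $1/2$ and $-1/2$. Every other arc of $T$ is flexible, with offset $-1$ if it enters a control vertex and 0 otherwise. Attach a new customer to each control vertex by a rigid arc of offset 0.

4. For each edge of $H$, name its ends $u,v$ so that the crossing $x_j$ near $v$ and the crossing $x_i$ near $u$ satisfy $j<i$. Place new vertices $a,a',b$, in this order, between $u$ and $x_i$. Add a new customer $z$ and replace the edge by the following arcs.

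| Arcs | Type | Offset |
|---|---|---|
| $(v,x_j)$ | rigid | $1$ |
| $(x_j,x_i)$, $(x_i,b)$, $(u,a)$, $(a',b)$, $(r_{i-1},a)$, $(a',r_i)$ | rigid | $0$ |
| $(a,a')$ | flexible, cost 1 | $0$ |
| $(b,z)$ | flexible, cost 1 | $-1$ |

5. Put $M=m+\kappa+1$. A flexible arc of $T$ costs $M$ times the number of control vertices in the subtree rooted at its head, plus 1 if that head belongs to $V(H)$. Let $\lambda(r)$ be the number of control vertices on the tree path $T[s,r]$. Summing over the control vertices $r$, set
$$\mathcal B=M\sum_r\lambda(r)+m+\kappa .$$

The digraph is planar. The path $v,x_j,x_i,b,a',a,u$ follows the old edge. The arcs $(r_{i-1},a)$ and $(a',r_i)$ can be drawn on its two sides, close to the walks $r_{i-1},x_i,b,a',a$ and $a',b,x_i,r_i$. All customers are leaves.

It is also acyclic. List $T_0$ first and then the spine, inserting each pair $a,a'$ just before its $x_i$. List the vertices $b$ and then the customers last. All costs are positive integers of polynomial magnitude, and exactly two offsets are not integers.

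For an admissible $p$, let $y_u$ and $\xi_i$ be its values on the arcs of $T$ entering $u\in V(H)$ and $x_i$. For each edge of $H$, let $\eta$ and $\zeta$ be its values on $(a,a')$ and $(b,z)$. The cost of $p$ is

$$M\sum_r p(T[s,r])+\sum_{u\in V(H)}y_u+\sum_{E(H)}(\eta+\zeta).\tag{4}$$

Call $p$ *balanced* if $p(T[s,r])=\lambda(r)$ for every control vertex $r$. Equivalently, exactly one of the last two arcs of each path $T[s,r]$ is augmented. Every choice of the binary values $y,\xi,\eta,\zeta$ extends to a unique balanced vector.

**Lemma 6** *Every valid vector of cost at most $\mathcal B$ is balanced. A balanced vector is valid if and only if every edge of $H$, labelled as in Step 4, satisfies*

$$\xi_j\le y_v,\qquad \xi_i\le\xi_j,\qquad y_u+\eta\ge1,\qquad \eta+\zeta\ge1,\qquad \xi_i+\zeta\ge1.\tag{5}$$

*Proof* The total offset of $T[s,r]$ is $-\lambda(r)$ or $1/2-\lambda(r)$. Since $p$ is integral, the customer attached to $r$ forces $p(T[s,r])\ge\lambda(r)$. One strict inequality would make (4) exceed $\mathcal B$. This proves the first claim.

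Let $p$ be balanced, and let $\pi$ denote the length of the tree path from $s$ under $o+p$. Then $\pi$ vanishes at the control vertices of $T_0$, and

$$\pi_u=y_u,\qquad \pi_{r_i}=\tfrac12,\qquad \pi_{x_i}=\tfrac12+\xi_i,\qquad \pi_{z^*}=0 .$$

Consider the following five paths, where $\leadsto$ denotes a path in $T$.

| Path | Length under $o+p$ |
|---|---|
| $s\leadsto v\to x_j\leadsto z^*$ | $y_v-\xi_j+1/2$ |
| $s\leadsto x_j\to x_i\leadsto z^*$ | $\xi_j-\xi_i$ |
| $s\leadsto u\to a\to a'\to r_i\leadsto z^*$ | $y_u+\eta-1/2$ |
| $s\leadsto r_{i-1}\to a\to a'\to b\to z$ | $\eta+\zeta-1/2$ |
| $s\leadsto x_i\to b\to z$ | $\xi_i+\zeta-1/2$ |

If $p$ is valid, these lengths are nonnegative, and integrality gives (5).

Conversely, assume (5). Extend $\pi$ by

$$\pi_a=\min\{y_u,\tfrac12\},\qquad \pi_{a'}=\pi_a+\eta,\qquad \pi_b=1-\zeta,$$

and put $\pi=0$ at all customers. We check that $\pi_{\text{head}}\le\pi_{\text{tail}}+o_e+p_e$ on every arc. The five inequalities of (5) give this on $(v,x_j)$, $(x_j,x_i)$, $(a',r_i)$, $(a',b)$ and $(x_i,b)$, respectively. On all other arcs it follows from the definition of $\pi$. Summing along paths shows that $p$ is valid. $\square$

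Suppose that $p$ is valid and costs at most $\mathcal B$. By Lemma 6 and (4),

$$\sum_u y_u+\sum_{E(H)}(\eta+\zeta)\le m+\kappa.$$

By (5), each edge contributes at least 1 to the second sum, and it contributes 2 if $y_u=y_v=0$. Take the vertices with $y_u=1$, and add one end of each edge that they leave uncovered. This is a vertex cover of size at most $\kappa$.

Conversely, let $y$ be the indicator vector of such a cover. On an edge with $y_u=1$, put $\zeta=1$ and $\eta=\xi_i=\xi_j=0$. On any other edge we have $y_v=1$, and we put $\zeta=0$ and $\eta=\xi_i=\xi_j=1$. The resulting balanced vector satisfies (5) and costs at most $\mathcal B$. Lemma 5 now yields the following.

**Theorem 5** *The integer RSOCP model is strongly $\mathcal{NP}$-hard on planar graphs, even if the costs are uniform, all bounds are 0 or 1, two lengths are half-integers and all other lengths are integers.*

Together with (T1), Proposition 2 and Theorems 1 and 2, this completes the classification.

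**Theorem 6** *Let $\mathcal G$ be a minor-closed class, and consider the integer RSOCP model with arbitrary costs on $\mathcal G$.*

- *(a) If some triangle chain is not in $\mathcal G$, the model is solvable in polynomial time.*
- *(b) If $\mathcal G$ contains all triangle chains but not all planar graphs, the model is $\mathcal{NP}$-hard. It is solvable exactly in time polynomial in the input size and $q$, and within additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*
- *(c) If $\mathcal G$ contains all planar graphs, the model is strongly $\mathcal{NP}$-hard, even for $q=2$ and two non-integer lengths. In particular, achieving an additive error below $1/2$ is $\mathcal{NP}$-hard.*

## 5 Concluding remarks

The graph $\Delta_k$ has $2k+1$ vertices and $2^k$ paths between its ends. Assuming $\mathcal P\ne\mathcal{NP}$, Lemma 4 and Theorem 6 therefore say that the arbitrary-cost integer model is polynomial on a minor-closed class exactly when its graphs have polynomially many paths. The exponents obtained here are large, and on trees the algorithms of Etemad and Alizadeh (2018) remain much faster.

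For uniform costs and any fixed even common denominator, Theorems 1 and 5 give a complete answer under the same assumption: the model is polynomial on a minor-closed class exactly when the class has bounded treewidth. For uniform costs and unrestricted rational lengths, we have not classified all classes of bounded treewidth. Theorems 3 and 4 place cactus graphs and outerplanar graphs on opposite sides. It remains open whether the two coupled chains of Sect. 4.2 are the only obstruction.
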